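# Stationary Points of Random Plane Waves in High Dimensions: An Elementary Approach to the Annealed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov found the exponential growth rate of the mean number of stationary points for a parabolic well in $\mathbb R^N$ perturbed by $M$ plane waves with independent Gaussian amplitudes and wavevectors. Their derivation assumes a strong self-averaging property and uses a functional integral. We give a short unconditional proof of their formula, its strict positivity and its strong-confinement asymptotics, for every positive confinement and $M/N\to\alpha\in(0,\infty)$. The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, the absolute value of the Hessian determinant is replaced by a product of phases, one for each wave, which leaves a single integral over a circle. The two bounds agree up to a factor $O(N^{3/2})$.

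## I. Introduction

A basic measure of the ruggedness of a random function of many variables is its annealed complexity, the exponential growth rate of its mean number of stationary points. The Kac–Rice method expresses this number through the mean absolute value of a random determinant. For isotropic Gaussian landscapes the determinant can be handled by the theory of the Gaussian Orthogonal Ensemble [1, 2]. For other landscapes the absolute value is usually the main obstacle.

This article concerns the landscape introduced in [3],

$$
\mathcal V(\mathbf x)=\frac\mu2|\mathbf x|^2+V(\mathbf x),\qquad
V(\mathbf x)=\sum_{a=1}^M\Big[u_1^{(a)}\cos(\mathbf k_a\cdot\mathbf x)+u_2^{(a)}\sin(\mathbf k_a\cdot\mathbf x)\Big],
\tag{1}
$$

where $\mathbf x\in\mathbb R^N$ and $\mu>0$. The amplitudes are standard normal, the components of the $\mathbf k_a$ are centred normal with variance $1/N$, and all these variables are independent. The Hessian at the origin has determinant

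$$
D=\det(\mu\mathbb I-KTK^{T}),
$$

where $K$ is the $N\times M$ matrix with columns $\mathbf k_a$, and $T$ is diagonal with entries $T_a=u_1^{(a)}$. We write $\mathcal N_{\rm tot}$ for the number of stationary points of $\mathcal V$. Angular brackets denote expectation, and $\langle\cdots\rangle_K$ is the expectation at fixed $T$.

The main result of [3] is a formula for the annealed complexity of (1) when $M/N=\alpha>1$. It is derived by assuming that $\ln\langle|D|\rangle_K$ and $\langle\ln|D|\rangle_K$ agree to leading order. One then optimises a functional of the empirical density of the $T_a$, using the Marchenko–Pastur equation [4]. The sequel [5] treats other laws of $T_a$ in the same way, and points out that as mathematical statements its results are conjectures. We know of no earlier complete proof.

The closest rigorous work follows a similar plan. For generalised linear models, Maillard, Ben Arous and Biroli [6] combine concentration of the determinant with Sanov's theorem. Under a technical hypothesis they obtain a supremum over probability measures. Heuristic reductions of such problems to finitely many parameters are developed in [6, 7]. General criteria for self-averaging are due to Ben Arous, Bourgade and McKenna [8]. They require convergence and concentration of the spectral measure, together with control of the eigenvalues near zero.

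The proof below needs no information about eigenvalues and no concentration or large deviation estimate. Its only random matrix input is the first two moments of $D$ at fixed $T$. These are special cases of a formula obtained in [3] by Grassmann integration and bosonisation. We prove them directly from Bartlett's classical Gram–Schmidt decomposition; see [9] for moments of Wishart minors in general. The absolute value is removed by the two inequalities

$$
\Big|\Big\langle D\prod_{a=1}^M\phi(T_a)\Big\rangle\Big|\;\le\;\langle|D|\rangle\;\le\;\Big\langle\sqrt{\langle D^2\rangle_K}\Big\rangle ,\qquad |\phi|=1 .
\tag{2}
$$

Our main observation is that, for an explicit phase $\phi$, both are sharp up to a power of $N$.

Section II states the results. Section III solves the counting problem, and Section IV proves the two moment identities. Section V contains concluding remarks, and the Appendix gives the details of a one-dimensional Laplace approximation.

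## II. Main results

### A. Results on the number of stationary points

Let $t$ be a standard normal variable. For complex $m=m_r+im_i$ put

$$
Z(m)=\langle|1-tm|\rangle,\qquad
F(m)=\mu m_r-1-\ln(\mu|m|)+\alpha\ln Z(m)\quad(m\neq0).
$$

Since $|1-tm|^2=(1-tm_r)^2+t^2m_i^2$, Eqs. (8)–(9) of [3] read

$$
\mu Z(m)=\alpha\Big\langle\frac{t}{|1-tm|}\Big\rangle,\qquad
Z(m)=\alpha|m|^2\Big\langle\frac{t^2}{|1-tm|}\Big\rangle .
\tag{3}
$$

**Theorem.** *Let $\mu>0$ and $\alpha>0$.*

*(i) The system (3) has exactly one solution $m_*=m_r(\mu)+im_i(\mu)$ with positive imaginary part. It is smooth in $(\mu,\alpha)$, and*

$$
\Xi(\mu;\alpha):=F(m_*)=\min_{r>0}\,\max_{|m|=r}F(m)>0 .
\tag{4}
$$

*(ii) If $N\to\infty$ and $M/N\to\alpha$, the landscape (1) satisfies*

$$
\lim_{N\to\infty}\frac1N\ln\langle\mathcal N_{\rm tot}\rangle=\Xi(\mu;\alpha)=\int_\mu^\infty\Big(\frac1\nu-m_r(\nu)\Big)d\nu .
\tag{5}
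$$

*More precisely, there are constants $c,C>0$ such that for all large $N$*

$$
c\;\le\;\langle\mathcal N_{\rm tot}\rangle\,e^{-N\Xi(\mu;M/N)}\;\le\;CN^{3/2}.
\tag{6}
$$

*(iii) As $\mu\to\infty$ with $\alpha$ fixed,*

$$
\Xi(\mu;\alpha)\sim\frac{\alpha}{\mu^3}\sqrt{\frac2\pi}\,e^{-\mu^2/2}.
\tag{7}
$$

The integral formula (5), the positivity of $\Xi$ and the asymptotics (7) make up the main result of [3]. The uniqueness in (i), the min–max formula and the bounds (6) are by-products of the proof.

### B. Results on the characteristic polynomial

Write $[z^N]$ for the coefficient of $z^N$, and set

$$
h(z)=e^{N\mu z}\prod_{a=1}^M(1-T_az),\qquad
\omega(z,w)=\Big(2-\frac zw-\frac wz\Big)^2,\qquad
\kappa_N=\frac{N!}{N^N}.
$$

For all $N,M\geq 1$ and every fixed real diagonal $T$, we show in Section IV that

$$
\langle D\rangle_K=\kappa_N\,[z^N]\,h(z),
\tag{8}
$$

$$
\langle D^2\rangle_K=\frac{(N+1)(N+2)}{12}\,\kappa_N^2\,[z^Nw^N]\;\omega(z,w)\,h(z)h(w).
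\tag{9}
$$

## III. Solution of the counting problem

### A. Reduction to a determinant

The Kac–Rice identity for this model follows from stationarity. At fixed $K$, a translation of $V$ rotates each pair $(u_1^{(a)},u_2^{(a)})$, so $V(\cdot+\mathbf b)$ has the same law as $V$. Consequently the Hessian determinant at any point has the law of $D$. Moreover, if $\mathcal C$ is the set of stationary points, the solution set of $\nabla\mathcal V=\mu\mathbf b$ has the law of $\mathbf b+\mathcal C$.

The area formula [10, §3.3] states that, for a $C^1$ map $g:\mathbb R^N\to\mathbb R^N$ and $Q=[0,1]^N$,

$$
\int_Q|\det\nabla g|\,d\mathbf x=\int_{\mathbb R^N}\#\{\mathbf x\in Q:g(\mathbf x)=\mathbf y\}\,d\mathbf y .
$$

Take $g=\nabla\mathcal V$, substitute $\mathbf y=\mu\mathbf b$ and average. By Tonelli's theorem,

$$
\langle|D|\rangle=\mu^N\Big\langle\int_{\mathbb R^N}\#\big((\mathbf b+\mathcal C)\cap Q\big)\,d\mathbf b\Big\rangle=\mu^N\langle\mathcal N_{\rm tot}\rangle ,
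\tag{10}
$$

since each point of $\mathcal C$ contributes the volume of $Q$.

### B. The saddle point

The function $Z$ is continuous, with $Z(\bar m)=Z(m)$ and $Z(m)\ge|\langle1-tm\rangle|=1$. For $m$ in a compact subset of the upper half-plane, $|1-tm|$ is bounded below by a positive multiple of $1+|t|$. Hence $F$ is smooth in that half-plane, and differentiation under the expectation gives

$$
\partial_{m_i}F=m_iB,\qquad
\partial_{m_r}F=\mu-\frac\alpha Z\Big\langle\frac t{|1-tm|}\Big\rangle+m_rB,\qquad
B:=\frac\alpha Z\Big\langle\frac{t^2}{|1-tm|}\Big\rangle-\frac1{|m|^2}.
$$

Thus for $m_i>0$ the system (3) says exactly that $\nabla F=0$.

*An affine minorant.* Given $m_0$ in the upper half-plane, define

$$
\phi(t)=\frac{1-t\bar m_0}{|1-tm_0|},\qquad \ell(m)=\langle\phi(t)(1-tm)\rangle .
\tag{11}
$$

Then $|\phi|=1$, the function $\ell$ is affine, and

$$
\ell(m_0)=Z(m_0),\qquad |\ell(m)|<Z(m)\quad\text{for }m\ne m_0 .
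\tag{12}
$$

Indeed, equality in the triangle inequality would force $(1-t\bar m_0)(1-tm)$ to lie on one ray for all $t$. Its value at $t=0$ is $1$, so this polynomial would be real. Then $m\bar m_0$ and $m+\bar m_0$ are both real, which gives $m=m_0$.

By (12), $\ln Z-\ln|\ell|$ has a minimum at $m_0$, near which $\ln|\ell|$ is harmonic. So the Laplacian of $\ln Z$ is nonnegative at $m_0$. (This is the usual proof that the logarithm of the norm of a holomorphic function is subharmonic.) The other terms of $F$ are harmonic. In the coordinates $m=e^{u+i\theta}$ we therefore have

$$
F_{uu}+F_{\theta\theta}\ge0,\qquad 0<\theta<\pi .
\tag{13}
$$

*Maximum over the angle.* Fix $r=e^u$ and put $x=\cos\theta$, so that $|1-tm|^2=1-2rxt+r^2t^2$. Then

$$
Z_x=-r\Big\langle\frac t{|1-tm|}\Big\rangle,\qquad
Z_{xx}=-r^2\Big\langle\frac{t^2}{|1-tm|^3}\Big\rangle<0 ,
$$

and hence $F_{xx}<0$. As $x\uparrow1$, the contribution of $t<0$ to $Z_x$ stays bounded. That of $t>0$ tends to $-\infty$ by monotone convergence, because $|1-rt|^{-1}$ is not integrable at $t=1/r$. Thus $F_x\to-\infty$. In the same way, $F_x\to+\infty$ as $x\downarrow-1$.

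It follows that $F_\theta$ has exactly one zero $\theta(u)$ in $(0,\pi)$. This point maximises $F$ on the circle $|m|=r$, and there $F_{\theta\theta}=F_{xx}\sin^2\theta<0$. By the implicit function theorem, $\theta(u)$ is smooth.

*Minimum over the radius.* As in Hadamard's three-circles theorem, the maximum $\Phi(u)=F(e^{u+i\theta(u)})$ is convex. Indeed $\Phi'=F_u$, and (13) gives

$$
\Phi''=F_{uu}-\frac{F_{u\theta}^2}{F_{\theta\theta}}\ge F_{uu}\ge-F_{\theta\theta}>0 .
$$

Comparison with the real point $m=r$ shows that

$$
\Phi(\ln r)\ge\big(\mu r-1-\ln(\mu r)\big)+\alpha\ln Z(r).
\tag{14}
$$

The first term is nonnegative and diverges as $r\to0$ or $r\to\infty$. The second is strictly positive, since $1-tr$ has mean one and takes both signs. So $\Phi$ has a unique critical point, which is its minimum, and the minimum is positive.

This proves existence and uniqueness of $m_*$, as well as (4). The Hessian determinant of $F$ at $m_*$, in the variables $(u,\theta)$, is $F_{\theta\theta}\Phi''\neq0$. Hence $m_*$ is smooth in $(\mu,\alpha)$, and (i) is proved.

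### C. Upper bound

In this subsection and the next, $F$, $m_*$ and $\Xi$ are taken at the ratio $\alpha_N=M/N$. We put $s_N=e^N\kappa_N\sim\sqrt{2\pi N}$ and parametrise the circle through $m_*$ by $m=m_*e^{i\vartheta}$.

Extract the coefficient in (9) by Cauchy's formula, with both variables on this circle. There $|\omega|\le16$, so

$$
\sqrt{\langle D^2\rangle_K}\le2(N+2)\,\kappa_N\int_{-\pi}^{\pi}\frac{|h(m)|}{|m|^N}\,\frac{d\vartheta}{2\pi}.
$$

The $T_a$ are independent, so $\langle|h(m)|\rangle=e^{N\mu\operatorname{Re}m}Z(m)^M$. Since $m_*$ maximises $F$ on its circle, (2) and (10) give

$$
\langle\mathcal N_{\rm tot}\rangle\le2(N+2)\,s_N\int_{-\pi}^{\pi}e^{NF(m)}\frac{d\vartheta}{2\pi}\le2(N+2)\,s_N\,e^{N\Xi}.
$$

This is the upper bound in (6).

### D. Lower bound

Take $\phi$ and $\ell$ from (11) with $m_0=m_*$. By (8) and independence,

$$
\Big\langle D\prod_{a=1}^M\phi(T_a)\Big\rangle=\kappa_N\,[z^N]\,e^{N\mu z}\ell(z)^M .
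$$

Use Cauchy's formula on the same circle and factor out the value of the integrand at $m_*$. Since $\ell(m_*)=Z(m_*)$, Eqs. (2) and (10) give

$$
\langle\mathcal N_{\rm tot}\rangle\ge e^{N\Xi}\,s_N\Big|\int_{-\pi}^{\pi}R_N(\vartheta)\frac{d\vartheta}{2\pi}\Big|,\qquad
R_N(\vartheta)=e^{N\mu(m-m_*)-iN\vartheta}\Big(\frac{\ell(m)}{\ell(m_*)}\Big)^M .
\tag{15}
$$

We check that Laplace's method applies at $\vartheta=0$. First, by (12) and the maximality of $m_*$,

$$
|R_N(\vartheta)|^{1/N}=e^{F(m)-F(m_*)}\Big(\frac{|\ell(m)|}{Z(m)}\Big)^{\alpha_N}<1,\qquad 0<|\vartheta|\le\pi .
\tag{16}
$$

Second, for complex $\vartheta$ near zero we have $R_N=e^{Nf}$, where

$$
f(\vartheta)=\mu(m-m_*)-i\vartheta+\alpha_N\ln\frac{\ell(m)}{\ell(m_*)}
$$

is analytic and $f(0)=0$. By (12), $\operatorname{Re}f\le F(m)-F(m_*)$ in this complex neighbourhood, with equality at $\vartheta=0$. The two sides therefore have the same gradient there, and it vanishes because $\nabla F(m_*)=0$. Comparing also their second derivatives along the real axis, we find

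$$
f'(0)=0,\qquad \operatorname{Re}f''(0)\le F_{\theta\theta}(m_*)<0 .
\tag{17}
$$

So the integrand has a single point of maximal modulus on the circle, and that point is a nondegenerate saddle. Laplace's method, written out in the Appendix, yields

$$
s_N\Big|\int_{-\pi}^{\pi}R_N(\vartheta)\frac{d\vartheta}{2\pi}\Big|\longrightarrow|\sigma|^{-1/2}>0,
\tag{18}
$$

where $\sigma$ is the value of $-f''(0)$ at the limiting ratio $\alpha$. This completes the proof of (6). Since $\Xi$ is continuous in $\alpha$, the first equality in (5) follows.

### E. Dependence on the confinement

Because $\nabla F(m_*)=0$, only the explicit dependence of $F$ on $\mu$ contributes to the derivative of $\Xi$:

$$
\partial_\mu\Xi=m_r(\mu)-\frac1\mu .
$$

Choosing $r=1/\mu$ in (4) gives $0<\Xi\le\alpha\ln(1+\langle|t|\rangle/\mu)$, so $\Xi\to0$ as $\mu\to\infty$. Integrating from $\mu$ to infinity proves the second equality in (5), and with it (ii).

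To prove (iii), put $\varepsilon(r)=Z(r)-1=2\langle(rt-1)_+\rangle$. The substitution $t=1/r+rs$ gives

$$
\varepsilon(r)=\sqrt{\frac2\pi}\,r^3e^{-1/(2r^2)}\int_0^\infty s\,e^{-s-r^2s^2/2}ds
\;\sim\;\sqrt{\frac2\pi}\,r^3e^{-1/(2r^2)},\qquad r\to0 .
\tag{19}
$$

We must therefore show that $\Xi\sim\alpha\,\varepsilon(1/\mu)$.

On the circle $m=e^{i\theta}/\mu$, write $\delta=1-\cos\theta$ and $\tau=t/\mu$. Then $F=-\delta+\alpha\ln Z$ and $|1-tm|^2=(1-\tau)^2+2\delta\tau$, so

$$
|1-tm|-|1-\tau|\le
\begin{cases}
0,&\tau\le0,\\
4\delta\tau,&0<\tau\le3/4,\\
\sqrt{2\delta\tau}\le2\tau\sqrt\delta,&\tau>3/4 .
\end{cases}
$$

Averaging gives $Z(m)\le1+\varepsilon(1/\mu)+4\delta/\mu+2p\sqrt\delta$, where $p=\langle\tau\mathbf 1_{\tau>3/4}\rangle=O(e^{-9\mu^2/32})$. For $\mu\ge8\alpha$, Eq. (4) now yields

$$
\Xi\le\alpha\,\varepsilon(1/\mu)+\max_{\delta\ge0}\Big(2\alpha p\sqrt\delta-\frac\delta2\Big)
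=\alpha\,\varepsilon(1/\mu)+2\alpha^2p^2=(1+o(1))\,\alpha\,\varepsilon(1/\mu).
$$

For the reverse inequality, apply (14) at $r_*=|m_*|$, where its left side equals $\Xi$. Both terms on the right are nonnegative, so the bound just proved forces $\mu r_*=1+O(e^{-\mu^2/4})$. Hence $r_*^{-2}=\mu^2+o(1)$, and $\varepsilon(r_*)\sim\varepsilon(1/\mu)$ by (19). Using (14) once more,

$$
\Xi\ge\alpha\ln\big(1+\varepsilon(r_*)\big)\sim\alpha\,\varepsilon(1/\mu).
$$

This proves (iii).

## IV. First two moments of the characteristic polynomial

It remains to prove (8) and (9). For $S\subseteq\{1,\dots,M\}$, let $G_S=\det(\mathbf k_a\cdot\mathbf k_b)_{a,b\in S}$, with $G_\emptyset=1$. This Gram determinant vanishes when $|S|>N$. Expanding $D=\mu^N\det(\mathbb I_M-TK^TK/\mu)$ in principal minors, and multiplying out $h$, we have $D=\sum_SD_S$ and $h=\sum_Sh_S$, where

$$
D_S=\mu^{N-|S|}G_S\prod_{a\in S}(-T_a),\qquad
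h_S(z)=e^{N\mu z}\prod_{a\in S}(-T_az).
$$

### A. The first moment

For $|S|\le N$ and any ordering of $S$, the determinant $G_S$ is the product of the squared distances of each $\mathbf k_a$ from the span of its predecessors. Given $j$ predecessors, such a squared distance has the law $\chi^2_{N-j}/N$. The factors are therefore independent, and $\langle G_S\rangle=N^{-|S|}N!/(N-|S|)!$. It follows that

$$
\langle D_S\rangle_K=\kappa_N\,[z^N]\,h_S(z).
\tag{20}
$$

Both sides vanish when $|S|>N$. Summing over $S$ proves (8).

### B. The second moment

Let $|S|,|S'|\le N$, and put $J=S\cap S'$ and $n=N-|J|$. Order both sets so that $J$ comes first. Given the vectors indexed by $J$, the ratios $G_S/G_J$ and $G_{S'}/G_J$ are independent, and their laws do not depend on those vectors. Since $\chi^2_d$ has mean $d$ and second moment $d(d+2)$,

$$
\frac{\langle G_SG_{S'}\rangle}{\langle G_S\rangle\langle G_{S'}\rangle}
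=\frac{\langle G_J^2\rangle}{\langle G_J\rangle^2}
=\prod_{d=n+1}^N\frac{d+2}d=\frac{(N+1)(N+2)}{(n+1)(n+2)} .
$$

Group the pairs $(S,S')$ by their intersection and use (20). Sets with more than $N$ elements contribute zero, so

$$
\langle D^2\rangle_K=(N+1)(N+2)\,\kappa_N^2\sum_{|J|\le N}\frac{[z^Nw^N]\,H_J}{(n+1)(n+2)},
\tag{21}
$$

where

$$
H_J=\sum_{S\cap S'=J}h_S(z)h_{S'}(w)
=e^{N\mu(z+w)}\prod_{a\in J}(T_a^2zw)\prod_{a\notin J}\big(1-T_a(z+w)\big).
$$

Thus $H_J$ is $(zw)^{|J|}$ times a power series in $z+w$. Its homogeneous part of degree $2N$ is a multiple of $(zw)^{|J|}(z+w)^{2n}$ if $|J|\le N$, and is zero otherwise. The kernel $\omega$ is homogeneous of degree zero, and

$$
[z^nw^n]\,\omega\,(z+w)^{2n}
=6\binom{2n}{n}-8\binom{2n}{n+1}+2\binom{2n}{n+2}
=\frac{12}{(n+1)(n+2)}\binom{2n}{n}.
$$

Each summand in (21) therefore equals $\frac1{12}[z^Nw^N]\,\omega H_J$, an expression which vanishes for $|J|>N$. Since $\sum_JH_J=h(z)h(w)$, we obtain (9). This completes the proof of the Theorem. $\square$

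## V. Conclusion

We have proved the complexity formula of [3] by enclosing $\langle|D|\rangle$ between two integrals over the same circle. One construction, the affine function $\ell$ whose modulus touches $Z$ from below, gives both the uniqueness of the saddle point and the lower bound on the count.

In the analysis of $\langle|D|\rangle$, the normal law of the $T_a$ was needed only for (7). The rest uses only that they are independent of $K$ and i.i.d., with finite first absolute moment, mean zero and a continuous, strictly positive density. For any such law, parts (i) and (ii) hold with $\mu^{-N}\langle|D|\rangle$ in place of $\langle\mathcal N_{\rm tot}\rangle$. After the change of sign $T\to-T$, this is the determinant asymptotics predicted for these laws in [5].

The argument does not determine the exact power of $N$ in (6), and it does not address the number of minima or the quenched complexity.

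## Appendix: Laplace approximation for the lower bound

We prove (18), allowing $\alpha_N$ to vary with $N$. The point $m_*$ and the coefficients of $\ell$ are continuous in the ratio, and $\ell(m_*)\ge1$. For ratios near $\alpha$, the function $f$ is therefore analytic and uniformly bounded on a fixed disc around zero. By (17),

$$
f(\vartheta)=-\tfrac12\sigma_N\vartheta^2+O(|\vartheta|^3)
$$

uniformly in large $N$, with $\sigma_N\to\sigma$ and $\operatorname{Re}\sigma>0$. In particular, $R_N(y/\sqrt N)\to e^{-\sigma y^2/2}$ for each real $y$.

The same expansion gives $\eta,\gamma>0$ such that $|R_N(\vartheta)|\le e^{-\gamma N\vartheta^2}$ for real $|\vartheta|\le\eta$ and large $N$. The expression in (16) is jointly continuous in $\vartheta$ and the ratio, so it is uniformly smaller than one on $\eta\le|\vartheta|\le\pi$. After decreasing $\gamma$, the Gaussian bound holds on all of $[-\pi,\pi]$. Dominated convergence then gives

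$$
\sqrt N\int_{-\pi}^{\pi}R_N(\vartheta)\,d\vartheta\longrightarrow\int_{-\infty}^\infty e^{-\sigma y^2/2}\,dy=\sqrt{\frac{2\pi}\sigma}.
$$

Together with $s_N\sim\sqrt{2\pi N}$, this is (18).
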